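\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Constant Bandwidth Expansion Matches Off-line Energy in Preemptive On-line Scheduling of the Gaussian Downlink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter must deliver packets with arbitrary arrival times, deadlines and sizes over a single-antenna Gaussian broadcast channel. The gain seen by each packet is fixed and is learned on arrival. Nothing is known about future packets. We give a deterministic preemptive scheduler, based on superposition coding, which with $c>14$ times the bandwidth spends at most $c/(c-14)$ times the minimum off-line energy. With $c\ge 200$, a variant never spends more than the off-line minimum. These constants do not depend on the number of receivers, their gains, the rates or the deadlines. Some expansion is necessary, since no bounded ratio is possible for $c<e$. Superposition is necessary as well. If at most $m$ packets may be superposed and the gains differ by a factor of at most $\Gamma$, the expansion needed for any fixed ratio above one is $\Theta(1+(\log\log\Gamma)/m)$. In particular, at every fixed bandwidth, sending one packet at a time loses a power of $\Gamma$ in the worst case, even against preemptive off-line schedules that also send one packet at a time.
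\end{abstract}

\begin{IEEEkeywords}
wireless networks, energy-efficiency, real-time systems, competitive analysis, superposition coding.
\end{IEEEkeywords}

\section{Introduction}

The power needed on a Gaussian channel grows exponentially with the transmission rate. A wireless node that wants to save energy should therefore send each packet about as slowly as its deadline permits. This is risky when future traffic is unknown. Data that was held back may later compete with a burst, and a modest increase in rate can multiply the energy by an enormous factor. A downlink adds a second difficulty, because the receivers have different gains and the next packet may be far more expensive than all earlier ones. A designer would like to know how much spare capacity compensates for not knowing the future.

Energy minimization under deadlines was introduced by Uysal-Biyikoglu, Prabhakar and El Gamal \cite{UPE}. El Gamal et al.\ \cite{MoveRight} allowed each packet its own energy function and solved the off-line problem iteratively. Uysal-Biyikoglu and El Gamal \cite{FlowRight} extended this approach to multiuser coding on broadcast and multiple-access channels. Zafer and Modiano \cite{Zafer} treated individual deadlines on a single link, and Zhou and Liu \cite{Zhou} treated deadlines that are not in arrival order. Miao, Mao and Cassandras \cite{MMC} studied Downlink Transmission Scheduling (DTS) with individual arrival times, deadlines, sizes and energy functions. They solved the nonpreemptive, First-Come-First-Served (FCFS) off-line problem by locating its critical tasks. They also gave a receding horizon controller, proved that it preserves feasibility, and assessed its energy by simulation. The off-line problem is a nested resource allocation problem, for which Vidal, Gribel and Jaillet \cite{VGJ} have since given a nearly linear time algorithm.

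Worst-case guarantees on on-line energy cover narrower settings. Yao, Demers and Shenker \cite{YDS} and Bansal, Kimbrel and Pruhs \cite{BKP} obtained bounded competitive ratios when power is a fixed monomial of the rate. The ratios grow exponentially with the degree, so they do not cover the Shannon law. It is also shown in \cite{BKP} that the best ratio for the peak rate is $e$. Deshmukh and Vaze \cite{DV} considered one Gaussian link, a common deadline and a known number of packets, and obtained a ratio logarithmic in that number. We know of no earlier bounded ratio for the Gaussian downlink with arbitrary gains and deadlines, with or without extra bandwidth.

The works closest to ours are \cite{MMC}, \cite{FlowRight} and \cite{BKP}. We keep the general traffic model of \cite{MMC}, specialize to Shannon energy functions, and remove the lookahead window entirely. In the spirit of resource augmentation \cite{KP}, the on-line transmitter has $c$ times the bandwidth of the off-line one. It may also preempt and reorder packets. We prove the following.

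First, a constant $c$ suffices to match the best off-line schedule, even when that schedule uses the whole capacity region of the broadcast channel (Theorem \ref{thm:main}). A constant $c$ also suffices to keep both energy and peak power within constant factors, given a feasible off-line power limit (Theorem \ref{thm:peak}).

Second, no constant suffices for a transmitter that sends one packet at a time, as in \cite{MoveRight} and \cite{MMC}. We determine, up to constant factors, the trade-off between bandwidth and the number of packets that may be superposed (Theorem \ref{thm:tradeoff}). Thus superposition coding has a benefit beyond enlarging the rate region: it makes the bandwidth price of not knowing the future independent of the receivers.

Section II formulates the problem. Section III presents the scheduler and its guarantees. Section IV gives the lower bounds and the trade-off, and Section V concludes. The proofs are in the Appendix.

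\section{The On-line Downlink Problem and Related Work}

An instance has finitely many packets, also called tasks. Task $j$ has an arrival time $a_j$, a deadline $d_j>a_j$ and a size of $v_j>0$ nats. Its window is $W_j=[a_j,d_j]$. Its \emph{noise level} $n_j>0$ is the noise density at its receiver divided by the channel gain, and is constant over $W_j$. We write $y_j=\ln n_j$. The \emph{spread} of the instance is $\max_j n_j/\min_j n_j$.

We assume that the transmitter operates at capacity. Index the tasks for the moment so that $n_1\ge\dots\ge n_N$. Superposition coding with power densities $p_k$ achieves the spectral efficiencies
\begin{equation}
s_k=\ln\frac{n_k+z_k}{n_k+z_{k+1}},\qquad z_k=\sum_{i\ge k}p_i,
\label{eq:sc}
\end{equation}
and no other scheme does better \cite{Cover,Bergmans}. Let $S_k=s_1+\dots+s_k$. Solving (\ref{eq:sc}) for $z_1$ and summing by parts, we find that the power density needed for a vector $s$ is
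\begin{align}
P(s)&=\sum_k n_k\left(e^{S_k}-e^{S_{k-1}}\right)\label{eq:P1}\\
&=\int_{-\infty}^{\infty}e^y\left(e^{A_s(y)}-1\right)dy,\label{eq:P2}
\end{align}
where $A_s(y)=\sum_{j:\,y_j>y}s_j$. By (\ref{eq:P2}), $P$ is convex and increasing in each coordinate.

A \emph{schedule of bandwidth $c$} consists of measurable functions $s_j(t,f)\ge0$ of time $t$ and frequency $f\in[0,c]$. It must satisfy the constraints of the following problem, whose objective is its energy:
\begin{equation*}
\begin{array}{ll}
\textbf{DTS}(c): & \min\ \int\!\int_0^c P(s(t,f))\,df\,dt\\[3pt]
\text{s.t.} & \int\!\int_0^c s_j(t,f)\,df\,dt=v_j\ \text{ for all } j,\\[3pt]
& s_j(t,f)=0\ \text{ for } t\notin W_j .
\end{array}
\end{equation*}
Its power at time $t$ is $\int_0^cP(s(t,f))\,df$. It has \emph{depth} $m$ if at most $m$ of the $s_j(t,f)$ are positive at each $(t,f)$. Depth one means time or frequency division.

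Let $E^*$ be the infimum of the energy at bandwidth one, and let $E_1^*$ be the infimum at bandwidth one and depth one. Let $E_0=\sum_jn_jv_j$. Since $P(s)\ge\sum_jn_js_j$, no schedule of any bandwidth uses less than $E_0$. Thus $E_0\le E^*\le E_1^*$. The off-line problem of \cite{MMC}, with energy $\omega_j(\tau)=n_j\tau(e^{1/\tau}-1)$ per nat, has further constraints, so its optimum is at least $E_1^*$.

An \emph{on-line scheduler} learns $(d_j,v_j,n_j)$ at time $a_j$ and must meet every deadline. It is \emph{$\alpha$-competitive} against $E^*$ if its energy is at most $\alpha E^*$ on every instance, and similarly for $E_1^*$. For a randomized scheduler we take the expected energy on each fixed instance. We always assume $c\ge1$. Our upper bounds are deterministic and hold against $E^*$. The lower bounds of Section IV allow randomization and hold against $E_1^*$.

\begin{rem}
The FCFS rule cannot be kept without lookahead. Take unit noise levels and a task of size $1$ with window $[0,1]$. A deterministic scheduler still has half of it unsent at some $t\in(0,1/2)$. Release a task of size $\eta$ with window $[t,t+\eta]$. Under FCFS the energy is at least $c\eta(e^{1/(2c\eta)}-1)$, which diverges as $\eta\to0$. An off-line FCFS schedule finishes the first task by time $t$, and its energy stays bounded.
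\end{rem}

Several earlier ideas enter our construction. Viewing the broadcast channel as a stack of signal levels follows Tse \cite{Tse} and the deterministic model of Avestimehr, Diggavi and Tse \cite{ADT}. The levels behave like the hierarchical servers of Bar-Noy, Freund and Naor \cite{BFN}, with deadlines added. Deciding on a job partway through its window and executing it afterwards is a device used by Azar et al.\ \cite{Azar}. Theorem \ref{thm:e} adapts the peak-rate lower bound of \cite{BKP}. Theorem \ref{thm:lower} is analogous to the doubly logarithmic speed-up bound of Chrobak et al.\ \cite{Chrobak} for overloaded processors.

\section{Main Results of On-line DTS}

\subsection{Decomposition into Layers}

We first replace the channel by a continuum of servers, called layers and indexed by $h\in\mathbb{R}$. Layer $h$ charges $e^h$ per nat and is open to the tasks with $y_j\le h$.

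\begin{definition}
A \textbf{layer schedule of capacity $T$} consists of measurable functions $\rho_j(t,h)\ge0$ that vanish unless $t\in W_j$ and $h\ge y_j$, and that satisfy
\begin{equation*}
\sum_j\rho_j(t,h)\le T,\qquad \iint\rho_j(t,h)\,dh\,dt=v_j .
\end{equation*}
Its \textbf{cost} is $\sum_j\iint e^h\rho_j(t,h)\,dh\,dt$, and its \textbf{rates} are $r_j(t)=\int\rho_j(t,h)\,dh$.
\end{definition}

The next two lemmas connect this linear model to the channel.

\begin{lem}\label{lem:relax}
For every schedule of bandwidth one and energy $E$, there is a layer schedule of capacity one and cost at most $E$.
\end{lem}

In the other direction, we transmit the rates of a layer schedule by setting $s_j(t,f)=r_j(t)/c$ on the whole band. The power is then $cP(r(t)/c)$.

\begin{lem}\label{lem:power}
Fix an instant of a layer schedule of capacity $T$ at which the functions $\rho_j(h)$ have bounded support. Let $c>T$.

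\emph{(i)} The power satisfies
\begin{equation*}
cP(r/c)\le\frac{c}{c-T}\sum_j\int e^h\rho_j(h)\,dh .
\end{equation*}

\emph{(ii)} Suppose that every $n_j$ is an integer power of $4$, and let $\sigma=\sum_j\int(e^h-n_j)\rho_j(h)\,dh$. Then
\begin{equation*}
cP(r/c)-\sum_jn_jr_j\le\frac{T}{c}\left(3+\frac{7.5\,T}{c-T}\right)\sigma .
\end{equation*}
\end{lem}

Part \emph{(i)} says that layer capacity can be bought with bandwidth. Part \emph{(ii)} concerns only the energy in excess of $E_0$, and it will let us reach ratio exactly one. It remains to build, on-line, a layer schedule of constant capacity that costs no more than any layer schedule of capacity one.

\subsection{On-line Controller Design}

A \emph{dyadic interval} has the form $[k2^i,(k+1)2^i)$ with $k,i\in\mathbb{Z}$. Two such intervals are nested or disjoint. The \emph{frame} $I_j$ of task $j$ is a longest dyadic interval whose right half lies in $W_j$, with ties broken to the left. That right half is the \emph{slot} of task $j$. A frame may begin before its task arrives, but the task is known by the midpoint of the frame.

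\begin{lem}\label{lem:frame}
For every dyadic interval $I$, the windows of all tasks with $I_j\subseteq I$ lie in one interval of length at most $\frac72|I|$.
\end{lem}

The \emph{Layered Water-Filling} (LWF) algorithm gives each task a density $u_j(h)$ of nats over the layers, and then runs each layer separately.

\textbf{step 1} (allocation). At the midpoint of a frame $I$, take the tasks with $I_j=I$ in a fixed order. For task $j$, let $X(h)$ be the sum of $u_i(h)$ over the tasks $i$ that are already allocated and have $I_i\subseteq I$. Set
\begin{equation}
u_j(h)=\begin{cases}\max\{0,\tfrac72|I|-X(h)\}, & y_j\le h<H_j,\\ 0,&\text{otherwise,}\end{cases}
\label{eq:alloc}
\end{equation}
where $H_j$ is the least number for which $\int u_j(h)\,dh=v_j$.

\textbf{step 2} (service). At time $t$, layer $h$ considers the tasks whose slots contain $t$ and whose amounts $u_j(h)$ it has not finished. It picks one with the shortest slot, breaking ties in the same fixed order, and serves it with $\rho_j(t,h)=14$.

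\textbf{step 3} (transmission). Send at the rates $r_j(t)=\int\rho_j(t,h)\,dh$ by superposition coding.

The number $H_j$ exists because $X$ has bounded support. All the $u_j$ are step functions with breakpoints among the $2N$ numbers $y_j,H_j$. Hence only $O(N)$ strips of layers need to be tracked, the rates are piecewise constant, and the number of operations is polynomial in $N$. The rates do not depend on $c$.

Note that an allocation is never revised, and that a task ignores all tasks with longer frames. A layer might therefore seem to accumulate load from arbitrarily many time scales. Waiting until the midpoint prevents this.

\begin{lem}\label{lem:feasible}
For every slot $D$ and every layer $h$, the amounts $u_j(h)$ of the tasks with slots contained in $D$ sum to at most $14|D|$. Consequently LWF finishes every task within its slot, and produces a layer schedule of capacity $14$.
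\end{lem}

The following lemma is the key step. It compares LWF with an off-line solution at all heights simultaneously.

\begin{lem}\label{lem:dominate}
Let $\rho^*$ be any layer schedule of capacity one. For every $\theta\in\mathbb{R}$,
\begin{equation}
\sum_j\int_\theta^\infty u_j(h)\,dh\le\sum_j\int\!\!\int_\theta^\infty\rho_j^*(t,h)\,dh\,dt .
\label{eq:dom}
\end{equation}
In particular, $\sum_j\int e^hu_j(h)\,dh$ is at most the cost of $\rho^*$.
\end{lem}

The reason is that a task can be pushed upward only by tasks whose frames lie inside its own. Those tasks may have been pushed up from lower layers in turn, but the chain of causes never leaves the original frame. It therefore identifies a set of tasks that no off-line schedule can place any lower.

\subsection{The Energy Guarantee}

To summarize, Lemma \ref{lem:relax} turns an off-line schedule into a layer schedule. Lemmas \ref{lem:feasible} and \ref{lem:dominate} show that LWF matches its cost with capacity $14$. Lemma \ref{lem:power} converts the result back into energy. This gives our main theorem.

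\begin{thm}\label{thm:main}
The following hold on every instance.

\emph{(i)} With bandwidth $c>14$, LWF meets all deadlines and uses energy at most
\begin{equation*}
\frac{c}{c-14}\,E^* .
\end{equation*}

\emph{(ii)} Compute the rates by running LWF with each $n_j$ rounded down to an integer power of $4$, and transmit them on the true channel with bandwidth $c\ge200$. Then all deadlines are met, and the energy is at most
\begin{equation*}
E_0+\frac{200}{c}\,(E^*-E_0)\le E^* .
\end{equation*}
\end{thm}

\subsection{Maximum Power Constraint}

Suppose that a power limit $P_{\max}$ is given and that some off-line schedule of bandwidth one respects it. We keep step 1 and change step 2 as follows. At each instant, go through the tasks whose slots contain $t$, shortest slot first. On each unfinished strip of a task in turn, raise $\rho_j(t,h)$ as far as the constraints
\begin{equation}
\sum_j\rho_j(t,h)\le28,\quad \sum_j\int e^h\rho_j(t,h)\,dh\le14P_{\max}
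\label{eq:caps}
\end{equation}
allow.

\begin{thm}\label{thm:peak}
If some schedule of bandwidth one has power at most $P_{\max}$ at all times, then the modified algorithm meets all deadlines. With bandwidth $c>28$, its energy is at most $\frac{c}{c-28}E^*$ and its power never exceeds $\frac{14c}{c-28}P_{\max}$.
\end{thm}

\section{Limits of On-line Control}

We now show that both extra bandwidth and superposition are needed. The first result already holds for a single link.

\begin{thm}\label{thm:e}
If $c<e$, no on-line scheduler of bandwidth $c$ has a finite competitive ratio against $E_1^*$, even when all noise levels and all deadlines are equal.
\end{thm}

Thus the threshold bandwidth for a finite ratio lies between $e$ and $14$. At bounded depth there is no such threshold.

\begin{thm}\label{thm:lower}
Let $\Gamma>1$. Suppose that an on-line scheduler of bandwidth $c$ and depth $m$ is $\alpha$-competitive against $E_1^*$ on instances of spread at most $\Gamma$. Then
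\begin{equation*}
\alpha>\frac{\Gamma^{1/(2M)}-1}{M},\qquad M=2^{\lfloor12mc\rfloor}.
\end{equation*}
\end{thm}

The benchmark here has depth one, so the loss is caused entirely by lack of information. To match this bound, we reduce the depth of LWF instant by instant.

\begin{lem}\label{lem:depth}
Let the spread be at most $\Gamma$, where $\Gamma\ge3$. Let $q=\lceil\log_2(2\ln\Gamma)\rceil$, $m\ge1$ and $0<\delta\le1$. Any rate vector $r$ can be transmitted with depth $m$, bandwidth $1/\delta+2+2\lceil q/m\rceil$, and power at most $(1+\delta)P(r)$.
\end{lem}

\begin{thm}\label{thm:tradeoff}
Fix $\alpha>1$. For $\Gamma\ge3$ and $m\ge1$, the infimum of the bandwidths $c\ge1$ at which an on-line scheduler of depth $m$ can be $\alpha$-competitive on instances of spread at most $\Gamma$ is
\begin{equation*}
\Theta\left(1+\frac{\ln\ln\Gamma}{m}\right).
\end{equation*}
The implied constants depend only on $\alpha$. The statement holds against either $E^*$ or $E_1^*$, and for both deterministic and randomized schedulers.
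\end{thm}

\section{Conclusions}

On a Gaussian downlink where each packet sees a fixed gain, a preemptive transmitter with superposition coding can replace all knowledge of future traffic by a constant factor of bandwidth. With time or frequency division, the factor needed for a fixed ratio above one grows as $\log\log\Gamma$. These are worst-case results for ideal codes. We have not optimized the constants, and they are too large for the separation to be visible at practical values of $\Gamma$. The exact threshold between $e$ and $14$ remains open, as does the case of gains that vary within a window.

\begin{center}
APPENDIX
\end{center}

\textbf{Proof of Lemma \ref{lem:relax}:} Let $r(t)=\int_0^1s(t,f)\,df$. By convexity, $\int P(r(t))\,dt\le E$. Fix $t$, index the tasks as in (\ref{eq:sc}), and let $z_k$ correspond to the vector $r(t)$. Let $\rho_k(t,\cdot)$ be the indicator function of
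\begin{equation*}
J_k=[\ln(n_k+z_{k+1}),\,\ln(n_k+z_k)).
\end{equation*}
This interval has length $r_k(t)$ and lies in $[y_k,\infty)$. Since $n_{k+1}\le n_k$, the interval $J_{k+1}$ ends no later than $J_k$ begins. Hence $\rho$ is a layer schedule of capacity one. Finally, $\int_{J_k}e^hdh=z_k-z_{k+1}$, and these terms sum to $z_1=P(r(t))$. $\blacksquare$

\medskip
\textbf{Proof of Lemma \ref{lem:power}:} We begin with an inequality that will be used three times. Let $F\ge0$ be bounded and zero for large arguments. Suppose that $F(y')\ge F(y)-\lambda(y'-y)$ whenever $y'\ge y$. Let $g$ be continuous and increasing with $g(0)=0$, and let $G(x)=\int_0^xg$. Then
\begin{align*}
\int_y^\infty g(F(y'))\,dy'&\ge\int_0^{F(y)/\lambda}g(F(y)-\lambda x)\,dx\\
&=G(F(y))/\lambda .
\end{align*}
Multiplying by $e^y$, integrating, and exchanging the order of integration gives
\begin{equation}
\int e^yG(F(y))\,dy\le\lambda\int e^yg(F(y))\,dy<\infty .
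\label{eq:hardy}
\end{equation}

Write $\varphi(x)=e^x-1-x$ and $A=A_r$, and define
\begin{equation*}
V(y)=\sum_j\int_y^\infty\!\rho_j\,dh,\quad B(y)=\sum_{j:\,y_j\le y}\int_y^\infty\!\rho_j\,dh .
\end{equation*}
Then $V=A+B$. The function $F=V/c$ satisfies the hypothesis of (\ref{eq:hardy}) with $\lambda=T/c<1$, and $A/c\le F$.

\emph{(i)} Let $Z=\int e^y(e^F-1)\,dy$. Taking $g(x)=e^x-1$ in (\ref{eq:hardy}), we get
\begin{equation*}
Z=\int e^yF\,dy+\int e^y\varphi(F)\,dy\le\int e^yF\,dy+\frac TcZ .
\end{equation*}
By (\ref{eq:P2}), $cP(r/c)\le cZ\le\frac{c}{c-T}\int e^yV\,dy$. The last integral equals $\sum_j\int e^h\rho_j\,dh$.

\emph{(ii)} Write $\|f\|^2=\int e^yf(y)^2dy$ and $\psi(x)=\varphi(x)-x^2/2$, so that $\psi'=\varphi$. Taking $g=\varphi$ in (\ref{eq:hardy}) and rearranging, we get
\begin{equation*}
\int e^y\psi(F)\,dy\le\frac{T}{c-T}\cdot\frac{\|F\|^2}{2}.
\end{equation*}
Since $\int e^yA\,dy=\sum_jn_jr_j$ and $\psi$ is increasing,
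\begin{align}
cP(r/c)-\sum_jn_jr_j&=c\int e^y\varphi(A/c)\,dy\notag\\
&\le\frac{\|A\|^2}{2c}+\frac{T}{c-T}\cdot\frac{\|V\|^2}{2c}.
\label{eq:excess}
\end{align}

We now bound the norms. We have $\int e^yB\,dy=\sigma$, and $B$ satisfies the hypothesis of (\ref{eq:hardy}) with $\lambda=T$. Taking $g(x)=x$ gives $\|B\|^2\le2T\sigma$.

Let $x_k$ be the total rate of the tasks with $n_j=4^k$. Their combined density is at most $T$ and is supported on $h\ge k\ln4$. On that range, $e^h-4^k\ge4^k(h-k\ln4)$. These tasks therefore contribute at least $4^kx_k^2/(2T)$ to $\sigma$. Since $\sum_{i\in\mathbb{Z}}2^{-|i|}=3$,
\begin{align*}
\|A\|^2&=\sum_{k,l}4^{\min(k,l)}x_kx_l=\sum_{k,l}2^{-|k-l|}(2^kx_k)(2^lx_l)\\
&\le3\sum_k4^kx_k^2\le6T\sigma .
\end{align*}
By the triangle inequality, $\|V\|^2\le2T\sigma(1+\sqrt3)^2\le15T\sigma$. Substituting in (\ref{eq:excess}) completes the proof. $\blacksquare$

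\medskip
\textbf{Proof of Lemma \ref{lem:frame}:} Let $I_j=[x,x+\ell)$. The window $W_j$ contains $[x+\ell/2,x+\ell]$. It does not contain the right half of any dyadic interval of length $2\ell$. We consider two cases.

\emph{Case 1:} $I_j$ is the left half of its parent. Then $[x-\ell,x)$ and $[x+\ell,x+2\ell)$ are such right halves, so $W_j\subseteq[x-\ell,x+2\ell]$.

\emph{Case 2:} $I_j$ is the right half of its parent. Then $I_j$ and $[x+2\ell,x+3\ell)$ are such right halves, so $W_j\subseteq[x,x+3\ell]$.

In both cases $W_j$ extends beyond $I_j$ by at most $|I_j|$ on the left and $2|I_j|$ on the right. Now let $I=[b,b+w)$. A task with $I_j\subsetneq I$ has $|I_j|\le w/2$, so $W_j\subseteq[b-w/2,b+2w]$. Including the tasks with $I_j=I$, all the windows lie in $[b-w,b+2w]$ if $I$ is a left half, and in $[b-w/2,b+3w]$ if it is a right half. $\blacksquare$

\medskip
\textbf{Proof of Lemma \ref{lem:feasible}:} Fix $h$. For a dyadic interval $I$ with left and right halves $I^-$ and $I^+$, let
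\begin{equation*}
X_I=\sum_{j:\,I_j\subseteq I}u_j(h),\qquad O_I=\sum_{j:\,I_j=I}u_j(h),
\end{equation*}
so that $X_I=X_{I^-}+O_I+X_{I^+}$. At the midpoint of $I$, all tasks with frames inside $I^-$ have been allocated, and no task with its frame inside $I^+$ has been. Hence (\ref{eq:alloc}) gives
\begin{equation}
O_I>0\ \Longrightarrow\ X_{I^-}+O_I=\tfrac72|I| .
\label{eq:own}
\end{equation}

We show $X_I\le7|I|$ by induction on $|I|$. It holds for intervals shorter than every frame, where $X_I=0$. If $O_I=0$, add the bounds for the two halves. If $O_I>0$, then (\ref{eq:own}) gives $X_I\le\frac72|I|+7|I^+|=7|I|$.

Let $D=I^+$ be a slot. A task whose slot lies in $D$ has $I_j=I$ or $I_j\subseteq D$. The total amount of these tasks is at most
\begin{equation*}
O_I+X_D\le\tfrac72|I|+7|D|=14|D| .
\end{equation*}
Suppose that a task with slot $D$ is unfinished on layer $h$ when $D$ ends. Then, throughout $D$, the layer served tasks whose slots meet $D$ and are no longer than $D$, and so lie in $D$. It served an amount $14|D|$ of them and did not finish, which contradicts the bound. $\blacksquare$

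\medskip
\textbf{Proof of Lemma \ref{lem:dominate}:} By (\ref{eq:alloc}), every task $k$ satisfies
\begin{equation}
\sum_{i:\,I_i\subseteq I_k}u_i(h)\ge\tfrac72|I_k|\quad\text{for } y_k\le h<H_k .
\label{eq:full}
\end{equation}
Fix $\theta$. Let $\mathcal{S}$ be the smallest set of tasks that contains every $j$ with $H_j>\theta$ and is closed under the rule
\begin{equation}
j\in\mathcal{S},\ \ I_i\subseteq I_j,\ \ H_i>y_j\ \Longrightarrow\ i\in\mathcal{S}.
\label{eq:closure}
\end{equation}

\emph{Step 1:} We claim that for every $i\in\mathcal{S}$ and every $h\in[y_i,\theta)$ there is a $k\in\mathcal{S}$ with $I_k\supseteq I_i$ and $y_k\le h<H_k$.

We use induction on the order in which tasks enter $\mathcal{S}$. If $h<H_i$, take $k=i$. This covers all tasks with $H_i>\theta$. Otherwise $i$ entered through (\ref{eq:closure}) because of an earlier task $j$, and $h\ge H_i>y_j$. The claim for $j$ then supplies $k$, since $I_j\supseteq I_i$.

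\emph{Step 2:} Fix $h<\theta$. Let $\mathcal{M}$ consist of the maximal intervals in $\{I_j:j\in\mathcal{S},\ y_j\le h\}$. They are pairwise disjoint. By Step 1 and maximality, each $I\in\mathcal{M}$ equals $I_k$ for some $k\in\mathcal{S}$ with $y_k\le h<H_k$. Any task $i$ with $I_i\subseteq I_k$ and $u_i(h)>0$ has $H_i>h\ge y_k$, so it belongs to $\mathcal{S}$. Therefore (\ref{eq:full}) gives
\begin{equation*}
\sum_{i\in\mathcal{S}}u_i(h)\ge\tfrac72\sum_{I\in\mathcal{M}}|I| .
\end{equation*}

Under $\rho^*$, a task $i\in\mathcal{S}$ can use layer $h$ only if $y_i\le h$, and only during $W_i$. By Lemma \ref{lem:frame}, the union of these windows has length at most $\frac72\sum_{I\in\mathcal{M}}|I|$. As $\rho^*$ has capacity one,
\begin{equation*}
\sum_{i\in\mathcal{S}}u_i(h)\ge\sum_{i\in\mathcal{S}}\int\rho_i^*(t,h)\,dt .
\end{equation*}

\emph{Step 3:} Integrate over $h<\theta$ and subtract both sides from $\sum_{i\in\mathcal{S}}v_i$. This gives (\ref{eq:dom}) with both sums restricted to $\mathcal{S}$. A task outside $\mathcal{S}$ has $H_j\le\theta$ and adds nothing to the left side, so (\ref{eq:dom}) follows. Multiplying (\ref{eq:dom}) by $e^\theta$ and integrating over $\theta$ gives the statement about costs. $\blacksquare$

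\medskip
\textbf{Proof of Theorem \ref{thm:main}:} The deadlines are met by Lemma \ref{lem:feasible}.

\emph{(i)} By Lemmas \ref{lem:relax} and \ref{lem:dominate}, the layer schedule of LWF costs at most $E^*$. Integrate Lemma \ref{lem:power}\emph{(i)} over time with $T=14$.

\emph{(ii)} Bars denote quantities computed with the rounded levels, so that $\bar n_j\le n_j<4\bar n_j$. Let
\begin{equation*}
Q(s)=P(s)-\sum_jn_js_j=\int e^y\varphi(A_s(y))\,dy .
\end{equation*}
The energy of any schedule is $E_0+\iint Q(s)\,df\,dt$. We have $\bar A_s(y)\le A_s(y)\le\bar A_s(y-\ln4)$, and hence $\bar Q\le Q\le4\bar Q$. The first of these inequalities gives $\bar E^*-\bar E_0\le E^*-E_0$.

Let $\sigma(t)$ be as in Lemma \ref{lem:power} for the rounded instance. Then $\int\sigma\,dt$ is the cost of the layer schedule minus $\bar E_0$. By Lemmas \ref{lem:relax} and \ref{lem:dominate}, it is at most $\bar E^*-\bar E_0$. By Lemma \ref{lem:power}\emph{(ii)}, the true energy $E$ satisfies
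\begin{align*}
E-E_0&\le4\int c\,\bar Q(r(t)/c)\,dt\\
&\le\frac{56}{c}\left(3+\frac{105}{c-14}\right)(E^*-E_0).
\end{align*}
For $c\ge200$ the coefficient is less than $200/c$, because $56(3+105/186)<200$. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm:peak}:} Let $D$ be the right half of a frame $I$. The allocations of the tasks with $I_j\subseteq I$ depend only on those tasks, so we may apply Lemmas \ref{lem:relax} and \ref{lem:dominate} to them alone. Delete all other tasks from the off-line schedule. Its power remains at most $P_{\max}$, and by Lemma \ref{lem:frame} it is active for a time of at most $\frac72|I|=7|D|$. Hence
\begin{equation}
\sum_{j:\,I_j\subseteq I}\int e^hu_j(h)\,dh\le7P_{\max}|D| .
\label{eq:local}
\end{equation}

Suppose that a task with slot $D$ is unfinished on layer $h$ when $D$ ends. At every instant of $D$, the tasks with slots in $D$ then exhausted either the first constraint in (\ref{eq:caps}) at this $h$, or the second constraint. Less than $14|D|$ of them was served on layer $h$, by the bound in Lemma \ref{lem:feasible}. So the first event lasts less than $|D|/2$. By (\ref{eq:local}), the second lasts at most $|D|/2$. This is a contradiction, so all deadlines are met.

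The allocations are unchanged, so the cost is still at most $E^*$. Both bounds now follow from (\ref{eq:caps}) and Lemma \ref{lem:power}\emph{(i)} with $T=28$. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm:e}:} Suppose that the scheduler is $\alpha$-competitive. Fix $0<\beta<1$, an integer $N$, and $\Lambda>0$. Task $i=0,\dots,N$ arrives at $1-\beta^i$ and has deadline $1$, size $\Lambda$ and noise level $1$. Let
\begin{equation*}
K=\max_{k\ge0}\,(k+1)\beta^k\le\frac{1}{e\beta\ln(1/\beta)} .
\end{equation*}
Tasks $i-k,\dots,i$ have total size $(k+1)\Lambda$, and a time $\beta^{i-k}$ is available for them. Thus the instance truncated after task $i$ can be served in arrival order at rate $\Lambda K\beta^{-i}$. For that instance, $E_1^*\le\exp(\Lambda K\beta^{-i})$.

Let $D_i$ run from arrival $i$ to the next arrival, or to time $1$ if $i=N$. During $D_i$ the scheduler cannot distinguish the full instance from the truncated one. Its expected energy there is therefore at most $\alpha\exp(\Lambda K\beta^{-i})$. By Jensen's inequality, the expected amount it sends in $D_i$ is at most
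\begin{equation*}
c|D_i|\ln\left(1+\frac{\alpha\exp(\Lambda K\beta^{-i})}{c|D_i|}\right).
\end{equation*}
Here $|D_i|=(1-\beta)\beta^i$ for $i<N$, and $|D_N|=\beta^N$. Sum over $i$, divide by $\Lambda$, and let $\Lambda\to\infty$. We obtain $N+1\le cK((1-\beta)N+1)$. Letting $N\to\infty$ and then $\beta\to1$ gives $c\ge e$. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm:lower}:} Let $L=\lfloor12mc\rfloor$, so that $M=2^L$, and let $\Lambda=(\ln\Gamma)/(2M)$. Suppose the claim is false. Then $\ln(1+\alpha M)\le\Lambda$.

For each dyadic interval $[a,a+\ell)\subseteq[0,M)$ with $\ell\ge1$, create a task with
\begin{equation*}
W=[a,a+\ell],\qquad y=\Lambda(a-\ell),\qquad v=\Lambda\ell^2/4 .
\end{equation*}
All the values $y$ lie in $[-\Lambda M,\Lambda M]$, so the spread is at most $\Gamma$.

\emph{Step 1: the off-line energy.} Fix $t\in\{0,\dots,M-1\}$ and keep only the tasks with $a\le t$. Send each of them alone at rate $\Lambda(t-a+\ell)$. This takes power less than $e^{\Lambda t}$ and time $\ell^2/(4(t-a+\ell))$.

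Consider a window $J$ and the retained tasks of length $\ell=2^{-i}|J|$ inside it. There are at most $2^i$ of them, and the $k$th latest has $t-a+\ell\ge k\ell$. The total time needed by the tasks inside $J$ is thus at most
\begin{equation*}
\sum_{i\ge0}\frac{2^{-i}|J|}{4}\sum_{k=1}^{2^i}\frac1k\le\frac{|J|}{4}\sum_{i\ge0}\frac{i+1}{2^i}=|J| .
\end{equation*}
The maximal windows inside an arbitrary interval have disjoint interiors, so the same bound holds for every interval. Preemptive earliest-deadline-first service therefore meets all deadlines. Hence $E_1^*\le Me^{\Lambda t}$ for this truncated instance.

\emph{Step 2: the on-line service.} Run the scheduler on the full instance. Before time $t+1$ it behaves as on the truncated instance, so its expected energy in $[t,t+1)$ is at most $\alpha Me^{\Lambda t}$. At a point of $[t,t+1)\times[0,c]$, let $p$ be the power density and let
\begin{equation*}
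w=\Lambda^{-1}\ln(1+pe^{-\Lambda t}).
\end{equation*}
By Jensen's inequality and $c\ge1$, the expected average of $w$ over this rectangle is at most $\Lambda^{-1}\ln(1+\alpha M)\le1$.

A task $j$ of length $\ell_j$ whose window contains $(t,t+1)$ satisfies $0\le\Lambda t-y_j\le2\Lambda\ell_j$. Since $P$ is increasing, $p\ge n_j(e^{s_j}-1)$. Therefore
\begin{equation*}
s_j\le\ln(1+pe^{-y_j})\le2\Lambda\ell_j+\Lambda w\le\Lambda\ell_j(2+w).
\end{equation*}
At most $m$ tasks are active at the point, so $\sum_js_j/(\Lambda\ell_j)\le m(2+w)$. Integrating over $[0,M)\times[0,c]$ and taking expectations, we obtain
\begin{equation*}
\frac{M(L+1)}{4}=\sum_j\frac{v_j}{\Lambda\ell_j}\le3mcM .
\end{equation*}
This contradicts $L+1>12mc$. $\blacksquare$

\medskip
\textbf{Proof of Lemma \ref{lem:depth}:} Let $R=\sum_jr_j$. Lay out the tasks along $[0,R)$ in order of nonincreasing noise level, giving task $j$ an interval of length $r_j$. Let $n(x)$ be the noise level of the task at position $x$. By (\ref{eq:P1}),
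\begin{equation}
P(r)=\int_0^Rn(x)e^x\,dx .
\label{eq:line}
\end{equation}
We send three parts of $[0,R)$ on separate bands, ignoring positions $x\ge R$. We compare the power of each part with its share of (\ref{eq:line}). Note that a task sent alone at spectral efficiency $s$ costs $n_j(e^s-1)/s$ per nat.

\emph{Part 1:} $x\in[0,1)$. Use frequency division at efficiency $\delta$. The bandwidth is at most $1/\delta$. The energy per nat is $n(x)(e^\delta-1)/\delta\le(1+\delta)n(x)e^x$.

\emph{Part 2:} $x\in[1,2^q)$. Partition the indices $i=0,\dots,q-1$ into $\lceil q/m\rceil$ groups of at most $m$, and give each group a band $[0,2)$ of its own. At frequency $f$ of this band, for each $i$ in the group, send the task at position $x=2^i(1+f/2)$ with efficiency $2^{i-1}$. Efficiencies are added if a task occurs more than once. The depth is at most $m$. Since $2^{i-1}df=dx$, every task receives the correct rate.

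At each frequency the noise levels are nonincreasing in $i$, and the efficiencies up to and including index $i$ sum to less than $2^i\le x$. By (\ref{eq:P1}), the nats at position $x$ cost at most $n(x)e^x$ each.

\emph{Part 3:} $x\in[2^q,R)$, if $R>2^q$. Use frequency division at efficiency $R/2$, which needs bandwidth at most $2$. Let $n_{\max}$ and $n_{\min}$ be the extreme noise levels. Since $e^{2^q/2}\ge\Gamma$, the power is at most
\begin{align*}
n_{\max}(R-2^q)e^{R/2}&\le n_{\min}(R-2^q)e^{(R+2^q)/2}\\
&\le\int_{2^q}^Rn(x)e^x\,dx,
\end{align*}
where the last step uses the convexity of $e^x$. Adding the three parts proves the lemma. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm:tradeoff}:} For the upper bound, choose $\delta\in(0,1]$ with $(1+\delta)^2\le\alpha$, and let $c_0=14(1+1/\delta)$. By Theorem \ref{thm:main}\emph{(i)}, the rates $r(t)$ of LWF satisfy
\begin{equation*}
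\int c_0P(r(t)/c_0)\,dt\le(1+\delta)E^* .
\end{equation*}
At each instant, apply Lemma \ref{lem:depth} to $r(t)/c_0$ and widen every band by the factor $c_0$. This gives a deterministic on-line scheduler of depth $m$ with rates $r(t)$. Its energy is at most $\alpha E^*\le\alpha E_1^*$, and its bandwidth is
\begin{equation*}
c_0\left(1/\delta+2+2\lceil q/m\rceil\right)=O\left(1+(\ln\ln\Gamma)/m\right).
\end{equation*}

For the lower bound, a scheduler that is $\alpha$-competitive against either benchmark is $\alpha$-competitive against $E_1^*$. Theorem \ref{thm:lower} gives
\begin{equation*}
\ln\Gamma<2M\ln(1+\alpha M)\le2\alpha M^2\le2\alpha\cdot2^{24mc}.
\end{equation*}
Since $mc\ge1$, it follows that $\ln\ln\Gamma\le mc\,(17+\ln(2\alpha))$. Together with $c\ge1$, this proves the claim. $\blacksquare$

\end{document}
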